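# The Minimal Order of Stable Approximations of Linear Time-Invariant Systems over Finite-Frequency Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does a stable model need in order to reproduce a given system on a bounded frequency interval? For stable multivariable systems we determine this number up to an absolute constant factor and a change of tolerance that is polynomial in the original order. It is a sum of two indices built from one pair of Gramians. The first counts singular values. The second is the value of a linear program and measures the price of stability. A randomized algorithm returns a stable model whose order is within an absolute constant of the minimum, for any number of inputs and outputs. Its in-band error exceeds the tolerance by at most a polynomial in that minimum. For systems with one input or one output, both the order and the error are within absolute constants. The main tool is a determinant criterion for Hankel-norm approximation of matrix functions with prescribed poles.

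## I. Introduction and Problem Formulations

Fix a bounded interval $\Omega=[\varpi_1,\varpi_2]$ with midpoint $\varpi_c$ and half-length $\varpi_d>0$. A *system* is a transfer matrix

$$G(s)=C(sI-A)^{-1}B+D,\qquad A\in\mathbb C^{n\times n},\ B\in\mathbb C^{n\times m},\ C\in\mathbb C^{p\times n},\tag{1}$$

with no pole on $\jmath\Omega$. The realization is taken to be minimal, so the order $n$ is the McMillan degree. The system is *stable* if all its poles lie in the open left half-plane. Put $\|G\|_\Omega=\max_{\omega\in\Omega}\sigma_{\max}(G(\jmath\omega))$. Finite-frequency model order reduction asks for

$$N(\varepsilon)=\min\{r:\ \|G-G_r\|_\Omega\le\varepsilon\ \text{ for some stable } G_r \text{ of order } r\}\tag{2}$$

and for a model attaining it. This number is finite by Runge's theorem, and it is at most $n$ if $G$ is stable.

For stable systems on the entire frequency axis, the Hankel singular values answer the corresponding question. A model with error $\varepsilon$ needs one state for each singular value above $\varepsilon$, and balanced truncation to that order is stable with error at most $2n\varepsilon$ [3], [4]. Exact minimization is NP-hard [13]. On an interval, three groups of methods are available.

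(1) *Frequency-weighted and frequency-limited balanced truncation* [5], [6]. These methods modify the Gramians so as to emphasize $\Omega$. Some variants preserve stability and have weighted or entire-frequency error bounds [7].

(2) *Frequency-dependent balanced truncation* (FDBT). Du and Benner [1] used the generalized KYP lemma [8] to obtain a stable reduced model with an in-band error bound, and they asked for methods with sharper bounds. Further in-band bounds appear in [2]. These estimates have no matching lower bounds.

(3) *Rational approximation on an interval.* The Carathéodory–Fejér and Faber methods [9], [10] use a Hankel matrix of Chebyshev coefficients. They give near-best approximants whose poles may be unstable. Stability can be imposed on other rational fits [12], but without a guarantee relative to (2).

**Table I. Guarantees on a frequency interval**

| Method | Stable model | In-band error bound | Order compared with (2) |
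|---|---|---|---|
| Balanced truncation | yes | only the entire-frequency bound | no |
| Interval-type FDBT [1] | yes | yes | no |
| Faber transform and Hankel-norm approximation | no | yes | no |
| This paper | yes | yes | yes, with enlarged tolerance |

To our knowledge, no characterization of $N(\varepsilon)$ has been published. We define a singular value count $k(\varepsilon)$ and a stability index $\ell(\varepsilon)$ and prove two results about them, with an absolute constant $c$. First, every stable system of order $n\ge1$ satisfies

$$c^{-1}N(c\,n^{12}\varepsilon)\ \le\ k(\varepsilon)+\ell(\varepsilon)\ \le\ 2N(\varepsilon/\sqrt n).\tag{3}$$

Second, without knowing $N(\varepsilon)$, one can construct a stable $G_r$ with

$$r\le c\,N(\varepsilon),\qquad \|G-G_r\|_\Omega\le c\,(1+N(\varepsilon))^{12}\,\varepsilon.\tag{4}$$

Nothing in (4) depends on $n$, $m$, $p$, the interval or the damping of the poles. If $m=1$ or $p=1$, the error bound improves to $c\,\varepsilon$. For real stable systems, (4) also holds with real models on low-pass and band-pass ranges. The constants and exponents are not optimized.

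Section II collects the tools. Section III treats Hankel-norm approximation with prescribed poles, and Section IV proves the finite-frequency results. Examples and conclusions follow in Sections V and VI.

**Notations.** $\mathbb D$ is the open unit disc, $\mathbb D_\pm$ are its open upper and lower halves, and $\mathbb T$ is the unit circle with normalized measure. The Green function is $g(z,a)=\log|(1-\bar az)/(z-a)|$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, Frobenius and nuclear norms. The letter $c$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve only absolute constants. The Hankel operator of $\Phi\in L^\infty(\mathbb T)$ is $\Gamma_\Phi f=P_-(\Phi f)$ on the vector Hardy space $H^2$, where $P_-$ keeps the negative powers. A *disc system* is a strictly proper rational matrix with all poles in $\mathbb D$. Poles are listed with McMillan multiplicity.

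## II. Fundamental Tools

**Lemma 2.1 (Nehari, Adamjan–Arov–Krein, Glover [4], [14]).**

a) $\|\Gamma_\Phi\|=\min_{Y\in H^\infty}\|\Phi-Y\|_\infty$. For a disc system of order $k$, a rational $Y$ of order at most $k$ attains the minimum.

b) For a disc system $h$ and $k\ge0$, state-space formulas give a disc system $h_k$ of order at most $k$ with $\|\Gamma_h-\Gamma_{h_k}\|\le\sigma_{k+1}(\Gamma_h)$.

For a pair $(Z,B)$ with the spectrum of $Z$ in $\mathbb D$, define the reachability map $\mathcal Cf=\sum_{t\ge0}Z^tBf_t$, where $f_t$ are the Taylor coefficients of $f\in H^2$.

**Lemma 2.2 (Beurling–Lax–Potapov [14, Ch. 2]).** If $(Z,B)$ is reachable of order $k$, then $\ker\mathcal C=\Theta H^2$ for a square rational inner $\Theta$. The function $\det\Theta$ is the Blaschke product whose zeros are the eigenvalues of $Z$. Each minor of $\Theta$ is a polynomial of degree at most $k$ divided by $\det(I-zZ^*)$.

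Every closed shift-invariant subspace $\mathcal M$ that contains $\theta H^2$, for a finite Blaschke product $\theta$, is such a kernel. Take for $Z$ the shift on $H^2/\mathcal M$ and for $B$ the quotient map on constants.

**Lemma 2.3 (Wolff [15, Ch. VIII]; see also [16]).** Let the column $\kappa$ and the scalar $\theta$ be analytic near $\overline{\mathbb D}$, with $|\theta|\le|\kappa|$ and $0<|\kappa|\le1$ on $\overline{\mathbb D}$. Then $\gamma\kappa=\theta^3$ for a row $\gamma\in H^\infty$ with $\|\gamma\|_\infty\le c$.

We recall why $c$ is independent of the length of $\kappa$. The antisymmetric matrix $J=\theta^3(\bar\kappa\,\kappa'^*-\overline{\kappa'}\kappa^*)/|\kappa|^4$ satisfies

$$\|J\|_F^2+\|\partial J\|_F\lesssim(|\kappa'|^2+|\theta'|^2)/|\kappa|\lesssim\nabla^2u,\qquad u=(|\kappa|^2+|\theta|^2)^{1/2}\le\sqrt2.$$

The measure $\nabla^2u\,\log(1/|z|)\,dA$ has an absolute Carleson constant. Wolff's $\bar\partial$-lemma, whose duality proof is the same for Hilbert space values, gives an antisymmetric $Y$ with $\bar\partial Y=J$ and $\|Y\|_F\le c$ on $\mathbb T$. One takes $\gamma=\theta^3\kappa^*/|\kappa|^2-\kappa^TY$.

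## III. Hankel-Norm Approximation with Prescribed Poles

This section shows that a single scalar function governs which lists of poles can approximate a given matrix function.

**Definition 3.1 (Demand function).** Let $h(z)=C(zI-Z)^{-1}B$ be a disc system with Gramians

$$P=ZPZ^*+BB^*,\qquad Q=Z^*QZ+C^*C.$$

For $z\in\mathbb D$, put $Z_z=(Z-zI)(I-\bar zZ)^{-1}$ and

$$\Delta^h_\varepsilon(z)=\frac12\log\frac{\det(\varepsilon^2I+PQ)}{\det(\varepsilon^2I+Z_zPZ_z^*Q)}.\tag{5}$$

Let $V_z:\mathbb C^m\to H^2$ be the isometry $(V_zv)(\zeta)=\sqrt{1-|z|^2}\,v/(1-\bar z\zeta)$. If $T_F$ denotes multiplication by $F\in H^\infty$, the reproducing property gives

$$V_z^*T_FT_F^*V_z=F(z)F(z)^*.\tag{6}$$

**Proposition 3.2.** Let $h$ have $m$ inputs and order at most $k$, and put $m_0=\min(m,k)$.

a) $\Delta_\varepsilon^h=-\frac12\log\det W$, where $W(z)=V_z^*(I+\varepsilon^{-2}\Gamma_h^*\Gamma_h)^{-1}V_z$. In particular $\Delta_\varepsilon^h$ is bounded, nonnegative and nonincreasing in $\varepsilon$.

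b) $\Delta_\varepsilon^h\le\sum_i g(\cdot,\lambda_i)$, where $\lambda_i$ are the poles of $h$.

c) If $h'$ is a disc system with $\|\Gamma_h-\Gamma_{h'}\|\le\delta$, then $\Delta_\varepsilon^h\le\Delta_\delta^{h'}+m_0\delta^2/\varepsilon^2$.

*Proof.* a) We have $\Gamma_h^*\Gamma_h=\mathcal C^*Q\mathcal C$ and $\mathcal C\mathcal C^*=P$. Put $B_z=\mathcal CV_z=\sqrt{1-|z|^2}(I-\bar zZ)^{-1}B$. The matrix inversion lemma gives

$$W=I-B_z^*Q(\varepsilon^2I+PQ)^{-1}B_z,$$

and the equation for $P$ gives $B_zB_z^*=P-Z_zPZ_z^*$. Now apply $\det(I-XY)=\det(I-YX)$.

b) Let $T=I+\varepsilon^{-2}\Gamma_h^*\Gamma_h$. Then $T^{-1}$ dominates the projection $T_\Theta T_\Theta^*$ onto $\ker\Gamma_h=\Theta H^2$. By (6), $W(z)\ge\Theta(z)\Theta(z)^*$. Take determinants and use Lemma 2.2.

c) Let $T'=I+\delta^{-2}\Gamma_{h'}^*\Gamma_{h'}$ and $W'=V_z^*T'^{-1}V_z$. Since $\|\Gamma_hf\|^2\le2\delta^2\langle T'f,f\rangle$, we have $T\le(1+\eta)T'$ with $\eta=2\delta^2/\varepsilon^2$. Hence $W\ge W'/(1+\eta)$. Both $W$ and $W'$ are at most $I$, and $I-W$ has rank at most $m_0$. Comparing the $m_0$ smallest eigenvalues gives $\det W\ge(1+\eta)^{-m_0}\det W'$. ∎

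The next proposition compresses a wide matrix function to one with a single extra column. The normalized size of its minors drops only by a polynomial factor, simultaneously at all points of the disc.

**Proposition 3.3.** Let $1\le m\le k$. Let $F$ be an $m\times q$ rational matrix, pole-free and of rank $m$ on $\overline{\mathbb D}$, with $FF^*=I$ on $\mathbb T$. Suppose the vector $\phi$ of its maximal minors is a scalar function times a polynomial vector of degree at most $k$. Let $X\in\mathbb C^{q\times(m+1)}$ have independent standard complex Gaussian entries. Define the column $\mu$ by $\det\begin{bmatrix}FX\\ \gamma\end{bmatrix}=\gamma\mu$ for all rows $\gamma$. With probability at least $3/4$,

$$|\mu(z)|\ \gtrsim\ k^{-3}\,|\phi(z)|\,\max_{\mathbb T}|\mu|\ >0\qquad\text{for all } z\in\overline{\mathbb D}.\tag{7}$$

*Proof.* By the Cauchy–Binet formula, $|\phi|^2=\det FF^*$ and $\mu=\sqrt{(m+1)!}\,L\phi$, where the matrix $L$ depends only on $X$. Minors of $X$ on different sets of $m$ rows are uncorrelated and have second moment $m!$. Thus $\mathbb E|Lv|^2=|v|^2$ for every $v$. The span $\mathcal V$ of the values of $\phi$ has dimension at most $k+1$. By Markov's inequality for the squared Frobenius norm, with probability at least $7/8$,

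$$\|L|_{\mathcal V}\|\le4\sqrt k.\tag{8}$$

Fix $z$ and let $v=\phi(z)/|\phi(z)|$. The matrix $(FF^*)^{-1/2}FX$ is standard Gaussian. Gram–Schmidt orthogonalization of its rows shows that $|Lv|^2$ is distributed as $\prod_{i=2}^{m+1}(x_i/i)$, with independent $x_i\sim\mathrm{Gamma}(i,1)$. We have $\mathbb P(x_2\le t)\le t^2/2$, and $\mathbb Ex_i^{-2}=1/((i-1)(i-2))$ for $i\ge3$. Therefore

$$\mathbb P(|Lv|\le\delta)\le2\delta^4\prod_{i=3}^{m+1}\frac{i^2}{(i-1)(i-2)}=\frac{m(m+1)^2}{2}\,\delta^4\le2k^3\delta^4.\tag{9}$$

Give projective space the distance $\min_\alpha|v-e^{\jmath\alpha}v'|$ between unit representatives. The points $[\phi(z)]$ either coincide or lie on an algebraic curve of degree at most $k$. Such a curve has Fubini–Study area $\lesssim k$. By Lelong's inequality, a ball of radius $\rho\le1$ centered on the curve contains area $\gtrsim\rho^2$ of it [19]. Hence a maximal $\rho$-separated subset of $\{[\phi(z)]:z\in\overline{\mathbb D}\}$ is a $\rho$-net with $\lesssim k/\rho^2$ points.

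Take $\rho=\delta/(8\sqrt k)$. By (9), the probability that $|Lv|\le\delta$ at some net point is $\lesssim k^5\delta^2$. It is at most $1/8$ when $\delta$ is a small absolute multiple of $k^{-5/2}$. Outside the two exceptional events, (8) gives $|L\phi|\ge(\delta/2)|\phi|$ on $\overline{\mathbb D}$. It also gives $|L\phi|\le4\sqrt k$ on $\mathbb T$, where $|\phi|=1$. This proves (7). ∎

**Theorem 3.4 (Approximation with prescribed poles).** Let $h$ be a disc system with $m$ inputs and order at most $k$, where $k\ge1$. Let $a_1,\dots,a_d\in\mathbb D$, with repetitions allowed, and put $U=\sum_ig(\cdot,a_i)$.

1) If a disc system with these poles is within $\varepsilon/\sqrt{\min(m,k)}$ of $h$ in Hankel norm, then $\Delta^h_\varepsilon\le U+1$ on $\mathbb D$.

2) If $\Delta^h_\varepsilon\le U+3$ on $\mathbb D$, there is a disc system $\hat h$ of order at most $3d$, with all poles among the $a_i$, such that

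$$\|\Gamma_h-\Gamma_{\hat h}\|\lesssim k^{11}\varepsilon.\tag{10}$$

For $m=1$ the factor $k^{11}$ can be omitted.

*Proof.* 1) Combine parts b) and c) of Proposition 3.2.

2) We may assume that $h$ has order exactly $k$. A unitary change of inputs makes all but at most $k$ columns of $B$ vanish, so we may also assume $m\le k$. Let $\theta$ be the Blaschke product with zeros $a_i$.

*Step 1: factorization of $W$.* Choose a minimal realization with $Q=\varepsilon^2I$. Then $\|Z\|\le1$ and $\|\Gamma_hf\|=\varepsilon|\mathcal Cf|$. Put $B_0=(I-ZZ^*)^{1/2}$. The reachability map $\mathcal C_0$ of $(Z,B_0)$ satisfies $\mathcal C_0\mathcal C_0^*=I$. By Lemma 2.2,

$$\ker[\,\mathcal C\ \ \mathcal C_0\,]=\begin{bmatrix}F\\F_0\end{bmatrix}H^2(\mathbb C^{m+k}),$$

where the block matrix is inner and $F$ has $m$ rows. In particular,

$$\mathcal C(Fy)=-\mathcal C_0(F_0y)\qquad(y\in H^2).\tag{11}$$

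The upper left block of the projection onto this kernel is

$$T_FT_F^*=I-\mathcal C^*(I+\mathcal C\mathcal C^*)^{-1}\mathcal C=(I+\mathcal C^*\mathcal C)^{-1}.$$

By (6), $FF^*=W$ on $\mathbb D$. Thus $F$ satisfies the assumptions of Proposition 3.3, and the hypothesis of the theorem reads $|\phi|\ge e^{-3}|\theta|$.

*Step 2: an invariant subspace of small codimension.* If $m=1$, Lemma 2.3 gives $F\gamma^T=\theta^3$ with $\|\gamma\|_\infty\le c$. By (11), $\Gamma_h$ then has norm $\lesssim\varepsilon$ on $\mathcal M=\theta^3H^2$, and we proceed to Step 4.

In general, draw $X$ as in Proposition 3.3 and put $M=FX$. At each point of $\mathbb T$, $M$ is a standard Gaussian $m\times(m+1)$ matrix. The squared distance from one row to the span of the others is $\mathrm{Gamma}(2,1)$. Hence the pseudoinverse satisfies $\mathbb E\|M^+\|_F^2=m$. Put $E(\zeta)=(I-\bar\zeta Z)^{-1}B_0$, so that $\mathcal C_0y=\int_{\mathbb T}Ey$ and $\int_{\mathbb T}\|E\|_F^2=k$. By Markov's inequality, each of the bounds

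$$\|X\|\le6k,\qquad\int_{\mathbb T}\|E\|_F^2\,\|M^+\|_F^2\le8k^2\tag{12}$$

fails with probability at most $1/8$. So (7) and (12) hold together with probability at least $1/2$. Fix such an $X$.

Let $o$ be the rational outer function with $|o|=|\mu|$ on $\mathbb T$. It is invertible in $H^\infty$, and $|o|\le\max_{\mathbb T}|\mu|$. The column $\kappa=\mu/o$ therefore satisfies $1\ge|\kappa|\gtrsim k^{-3}|\theta|$. Lemma 2.3, applied to a multiple of $\theta$, gives a row $\gamma$ with

$$\gamma\mu=o\,\theta^3,\qquad\|\gamma\|_\infty\lesssim k^9.\tag{13}$$

Define

$$S=\begin{bmatrix}M\\\gamma\end{bmatrix},\qquad\mathcal M=\Big\{f\in H^2(\mathbb C^m):\begin{bmatrix}f\\0\end{bmatrix}\in SH^2\Big\}.\tag{14}$$

Since $\det S=o\theta^3$, the subspace $SH^2$ is closed and contains $\theta^3H^2$. Write it as $S_0H^2$ with $S_0$ inner. Then $S_0^{-1}S$ is invertible in $H^\infty$, so $\det S_0$ is a constant multiple of $\theta^3$. By Lemma 2.2, $SH^2$ has codimension $3d$. The quotient $H^2/\mathcal M$ embeds in $H^2/SH^2$. Hence $\mathcal M$ is closed and shift-invariant, contains $\theta^3H^2$, and has codimension at most $3d$.

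*Step 3: $\Gamma_h$ is small on $\mathcal M$.* For $f\in\mathcal M$, choose $\xi\in H^2$ with $M\xi=f$ and $\gamma\xi=0$. On $\mathbb T$ the kernel of $M$ is spanned by $\mu$, and $|\gamma\mu|=|\mu|$. Thus

$$\xi=M^+f-\mu\,\frac{\gamma M^+f}{\gamma\mu},\qquad|\xi|\le(1+\|\gamma\|_\infty)\|M^+\|\,|f|.$$

By (11)–(13) and the Cauchy–Schwarz inequality,

$$\|\Gamma_hf\|=\varepsilon\Big|\int_{\mathbb T}EF_0X\xi\Big|\lesssim\varepsilon\cdot k\cdot k^9\cdot k\,\|f\|.$$

*Step 4: the approximant.* Write $\mathcal M=\ker\hat{\mathcal C}=\Theta H^2$ for a reachable pair $(\hat Z,\hat B)$. Its order is at most $3d$, and its eigenvalues are zeros of $\theta$. Lemma 2.1a) gives $Y\in H^\infty$ with $\|h\Theta-Y\|_\infty=\|\Gamma_h|_{\mathcal M}\|$. Put $\hat h=P_-(Y\Theta^*)$. Then $\|\Gamma_h-\Gamma_{\hat h}\|\le\|\Gamma_h|_{\mathcal M}\|$, and $\Gamma_{\hat h}$ vanishes on $\mathcal M$. The coefficient of $z^{-1}$ in $\Gamma_{\hat h}f$ therefore equals $\hat C\hat{\mathcal C}f$ for some matrix $\hat C$. This means $\hat h=\hat C(zI-\hat Z)^{-1}\hat B$. ∎

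**Algorithm 1 (Approximation with prescribed poles).**

*Input:* $h$, $\varepsilon$, and points $a_i$ with $\Delta_\varepsilon^h\le U+3$.

1. Compute $F$, draw $X$, and form $\mu$ and its spectral factor $o$.
2. Solve $\gamma\mu=o\theta^3$ with $\|\gamma\|_\infty$ within a factor of two of its minimum. This is a rational $H^\infty$ model-matching problem.
3. Compute $(\hat Z,\hat B)$ from (14), which is a finite set of interpolation conditions at the zeros of $\theta^3$.
4. Compute $\hat h$ as in Step 4. If (10) fails, draw again.

*Output:* $\hat h$, after at most two draws on average.

**Remark 3.5.** Wolff's theorem has matrix versions [17]. Applying one with the right-hand side $\theta^3I$ would cost $3d$ states for each input. The random compression is what removes this factor. It is suggested by generic reductions and the Briançon–Skoda theorem in local algebra [18], although no result from that theory is used.

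## IV. Stable Model Order Reduction over Known Frequency Intervals

We now pass from the interval to the disc and then choose the poles. The map

$$s(z)=\jmath\varpi_c+\tfrac{\jmath\varpi_d}{2}(z+z^{-1})$$

sends $\mathbb D$ conformally onto the complement of $\jmath\Omega$ in the Riemann sphere, and it sends $\mathbb T$ onto $\jmath\Omega$. The half-disc $\mathbb D_-$ corresponds to the left half-plane and $\mathbb D_+$ to the right half-plane. The diameter $(-1,1)$ corresponds to the out-of-band frequencies.

**Definition 4.1 (Interval-type disc system).** For a system (1), let $Z=s^{-1}(A)$, with spectrum in $\mathbb D$, and put

$$h_G(z)=C(zI-Z)^{-1}B_\Omega,\qquad B_\Omega=\frac{2\jmath}{\varpi_d}Z^2(I-Z^2)^{-1}B.$$

Write $\Gamma_G$, $\sigma_1\ge\sigma_2\ge\cdots$ and $\Delta_\varepsilon^G$ for the Hankel operator, Hankel singular values and demand function of $h_G$.

**Definition 4.2 (Interval-type indices).** Put $k(\varepsilon)=\#\{i:\sigma_i>\varepsilon\}$. The *stability index* is

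$$\ell(\varepsilon)=\inf\Big\{\nu\big((-1,1)\big):\ \int g(z,a)\,d\nu(a)\ge\Delta^G_\varepsilon(z)-1\ \text{ for all } z\in\mathbb D_+\Big\},\tag{15}$$

where $\nu$ ranges over positive measures on $(-1,1)$.

The next proposition is the classical Faber correspondence [9], [10] in state-space form.

**Proposition 4.3.** The map $G\mapsto h_G$ is linear and preserves the order. Every disc system without a pole at $0$ comes from a system $G$, unique up to a constant. This $G$ is stable exactly when the poles of $h_G$ lie in $\mathbb D_-$. Moreover,

$$\|\Gamma_G\|\le\|G\|_\Omega,\qquad\min_{D_0}\|G-D_0\|_\Omega\le4\|\Gamma_G\|_1.\tag{16}$$

*Proof.* Partial fractions give

$$(s(z)I-A)^{-1}=\frac{2\jmath}{\varpi_d}Z(I-Z^2)^{-1}\big[I+Z(zI-Z)^{-1}+Z(z^{-1}I-Z)^{-1}\big].$$

Hence

$$G(s(z))=\text{const}+h_G(z)+h_G(1/z),\tag{17}$$

and $h_G=P_-(G\circ s)$. This gives linearity and the first inequality. The matrices $A$ and $Z$ are functions of each other, and $B_\Omega$ differs from $B$ by an invertible function of $Z$. So the construction preserves minimality and can be reversed.

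The coefficients of $h_G$ are exactly the blocks on the main diagonal and first superdiagonal of its Hankel matrix. Along each of these diagonals, the nuclear norms of the blocks sum to at most $\|\Gamma_G\|_1$. Thus $\|h_G\|_\infty\le2\|\Gamma_G\|_1$, and (17) gives the second inequality. ∎

To choose poles, use the strip coordinate $w=t+\jmath y$ defined by $z=\tanh(w/2)$, $|y|<\pi/2$. Then $\mathbb D_+$ is $\{y>0\}$ and the diameter is the real line. For $\lambda=u+\jmath v$,

$$g(w,\lambda)=\frac12\log\Big(1+\frac{\cos y\cos v}{\chi(t-u,\,y-v)}\Big),\qquad\chi(\tau,y)=\sinh^2\frac\tau2+\sin^2\frac y2.\tag{18}$$

In particular, projecting a pole to the diameter increases its potential on the opposite side:

$$g(w,u+\jmath v)\le g(w,u)\qquad\text{if } yv\le0.\tag{19}$$

Let $h$ be a disc system with demand function $\Delta=\Delta^h_\varepsilon$. For each pole $u_i+\jmath v_i$ with $v_i>0$, put

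$$\mathcal B_i=\{w:\ |t-u_i|\le v_i,\ \ v_i/2\le y\le2v_i,\ \ y<\pi/2\},$$

$$\psi_i(u)=\log\Big(1+\frac1{\chi(u-u_i,v_i)}\Big),\qquad b_i=\sup_{w\in\mathcal B_i}\frac{(\Delta(w)-2)^+}{\cos y}.$$

Consider the finite linear program

$$\min\sum_l\nu_l\quad\text{subject to}\quad\nu_l\ge0,\qquad\sum_l\psi_i(u_l)\,\nu_l\ge b_i\ \text{ for all } i.\tag{20}$$

**Proposition 4.4 (Pole selection).** Let $h$ have order at most $k$. Suppose that $\Delta\le\int g(\cdot,a)\,d\nu(a)+2$ on $\mathbb D_+$ for some positive measure $\nu$ of mass $d$ on the diameter. Then a solution of (20) yields $\lesssim k+d$ points $a_i\in\mathbb D_-$ such that $\Delta\le\sum_ig(\cdot,a_i)+3$ on all of $\mathbb D$.

*Proof.* We first show that

$$g(w,u_i+\jmath v_i)\lesssim g(w,u_i)\qquad(w\notin\mathcal B_i),\tag{21}$$

$$g(w,u)\asymp\psi_i(u)\cos y\qquad(w\in\mathcal B_i,\ u\in\mathbb R).\tag{22}$$

Both use $\log(1+Kx)\le K\log(1+x)$ for $K\ge1$.

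For $y\le0$, (21) follows from (19). If $y>0$ and $w\notin\mathcal B_i$, then $y\le3\max(|t-u_i|,|y-v_i|)$. Hence $\chi(t-u_i,y)\lesssim\chi(t-u_i,y-v_i)$, and (18) gives (21).

On $\mathcal B_i$ we have $y\asymp v_i$ and $|t-u_i|\le v_i<\pi/2$. The addition formula for $\sinh$ then gives $\chi(t-u,y)\asymp\chi(u_i-u,v_i)$. Put $x=1/\chi(t-u,y)$. Either $\cos y\ge1/\sqrt2$ or $x\le c$, and in both cases $\log(1+x\cos y)\asymp\cos y\,\log(1+x)$. This proves (22).

The hypothesis and (22) give $b_i\lesssim\int\psi_i\,d\nu$. Copy the mass at each real $u$ to the nearest $u_l$ on its left and to the nearest $u_l$ on its right, where these exist. This at most doubles the total mass. It decreases no integral $\int\psi_i\,d\nu$, because $\psi_i$ decreases with $|u-u_i|$. So the value of (20) is $\lesssim d$.

Now list each pole of $h$ with $v\le0$ once, and each $u_l$ with multiplicity $\lceil c(1+\nu_l)\rceil$. The list has $\lesssim k+d$ entries. For a sufficiently large absolute $c$, its potential is at least $\Delta-2$ everywhere. On the boxes this follows from (20) and (22). Off the boxes it follows from Proposition 3.2b) and (21).

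The Blaschke product $\theta$ of the list thus satisfies $|\theta|\le e^{2-\Delta}$. Move its real zeros into $\mathbb D_-$ by so little that $\theta$ changes uniformly by at most $e^{-\sup\Delta}$. The new product has modulus at most $(e^2+1)e^{-\Delta}\le e^{3-\Delta}$. ∎

**Theorem 4.5 (Minimal stable order).** Let $G$ be a system (1) of order $n\ge1$, stable or not. Let $\varepsilon>0$, and write $k=k(\varepsilon)$, $\ell=\ell(\varepsilon)$, $N=N(\varepsilon)$.

1) $k\le N$ and $\ell\le N\big(\varepsilon/\sqrt{\min(m,n)}\big)$.

2) Algorithm 2 below returns a stable $G_r$ of order $r\le c\min\{N,\ k+\ell\}$ that satisfies both

$$\|G-G_r\|_\Omega\le4\sum_{i>k}\sigma_i+c\,k^{11}(k+\ell)\,\varepsilon\tag{23}$$

and

$$\|G-G_r\|_\Omega\le c\,(1+N)^{12}\varepsilon.\tag{24}$$

3) If $G$ is stable, then (3) holds.

*Proof.* Let $G_\star$ be a stable model of order $N$ with $\|G-G_\star\|_\Omega\le\varepsilon$.

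1) By (16), $\Gamma_G$ is within $\varepsilon$ of an operator of rank $N$, so $k\le N$. Next apply Theorem 3.4(1) to an optimal stable model for the tolerance $\varepsilon/\sqrt{\min(m,n)}$. By (19), unit masses at the projections of its poles form an admissible measure in (15).

2) If $k=0$, take $\hat h=0$. Otherwise let $h_k$ be the approximant of $h_G$ from Lemma 2.1b), and put $\varepsilon'=2\sqrt{\min(m,k)}\,\varepsilon$. In Hankel norm, $h_k$ is within $\varepsilon$ of $h_G$ and within $2\varepsilon$ of $h_{G_\star}$. Proposition 3.2 gives

$$\Delta^{h_k}_{\varepsilon'}\le\Delta^G_\varepsilon+\tfrac14,\qquad\Delta^{h_k}_{\varepsilon'}\le\sum_{a\text{ pole of }h_{G_\star}}g(\cdot,a)+1.\tag{25}$$

So the hypothesis of Proposition 4.4 holds for every measure admissible in (15). By (19), it also holds for a measure of mass $N$. The single program (20) therefore yields $\lesssim k+\min(\ell,N)$ points of $\mathbb D_-$. Theorem 3.4 then gives $\hat h$, with poles in $\mathbb D_-$, of order $r\lesssim\min(N,k+\ell)$.

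As stated, (10) bounds $\|\Gamma_{h_k}-\Gamma_{\hat h}\|$ by $ck^{11}\varepsilon'$. To absorb the ratio $\varepsilon'/\varepsilon\le2\sqrt k$, we sharpen one estimate. A standard Gaussian matrix with both dimensions at most $2k$ has $\mathbb E\|X\|\le c\sqrt k$ [20, Sec. 4.4]. The first bound in (12) can therefore be replaced by $\|X\|\le c\sqrt k$, with the same failure probability. Step 3 then gives the factor $k^{21/2}$ in place of $k^{11}$, and we use this factor in the test of Algorithm 1. Hence

$$\delta:=\|\Gamma_G-\Gamma_{\hat h}\|\le\varepsilon+c\,k^{11}\varepsilon.$$

Let $G_r$ be the stable system with $h_{G_r}=\hat h$ whose constant term minimizes $\|G-G_r\|_\Omega$.

The first $r+k$ singular values of $\Gamma_G-\Gamma_{G_r}$ are at most $\delta$. For $i>k$, the $(r+i)$th is at most $\sigma_i$. Thus (16) gives

$$\|G-G_r\|_\Omega\le4(r+k)\delta+4\sum_{i>k}\sigma_i,$$

which implies (23).

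The operator $\Gamma_{G_\star}-\Gamma_{G_r}$ has rank at most $N+r$ and norm at most $\delta+\varepsilon$. Applying (16) to it gives $\|G-G_r\|_\Omega\le\varepsilon+4(N+r)(\delta+\varepsilon)$, which implies (24).

3) Here $N\le n$, so part 2) gives the left inequality of (3). Part 1) gives the right one. ∎

**Algorithm 2 (Stable finite-frequency reduction).**

*Input:* $(A,B,C,D)$, the interval $\Omega$ and the tolerance $\varepsilon$.

1. Form $h_G$, solve its two Lyapunov equations, and find $k=k(\varepsilon)$. If $k=0$, put $\hat h=0$ and go to step 4.
2. Compute $h_k$. Solve (20) for $\Delta^{h_k}_{\varepsilon'}$ and form the pole list of Proposition 4.4.
3. Apply Algorithm 1 to $h_k$, $\varepsilon'$ and this list.
4. Convert $\hat h$ to $(A_r,B_r,C_r)$ by Definition 4.1. Choose $D_r$ to minimize $\|G-G_r\|_\Omega$, which is a semidefinite program by the generalized KYP lemma [8].

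*Output:* a stable model $(A_r,B_r,C_r,D_r)$.

With one input, the polynomial loss disappears. Let $N_0(\varepsilon)$ be defined as in (2) but without the stability requirement.

**Theorem 4.6 (The price of stability).** For every single-input system,

$$c^{-1}N(c\,\varepsilon)\ \le\ N_0(\varepsilon)+\ell(\varepsilon)\ \le\ 2N(\varepsilon).\tag{26}$$

A deterministic construction gives a stable model of order at most $cN(\varepsilon)$ with in-band error at most $c\,\varepsilon$. For a single-output system, apply these statements to $G^T$.

*Proof.* The right inequality follows from Theorem 4.5(1). It remains to construct a stable model of order $\lesssim N_0+\ell$ with error $\lesssim\varepsilon$.

*Step 1: an unconstrained fit.* Following the relaxation in [11], seek a real polynomial $\alpha$ and a complex vector polynomial $\pi$, both of degree at most $d$, such that

$$\alpha(\omega)\ge1,\qquad|\alpha(\omega)G(\jmath\omega)-\pi(\omega)|\le\varepsilon\,\alpha(\omega)\qquad(\omega\in\Omega).$$

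These constraints are convex. They are feasible for $d=2N_0$: multiply the numerator and denominator of an optimal model by the conjugate of its denominator, and rescale. Take the least feasible $d$. Perturb $\alpha$ slightly, allowing complex coefficients, so that it has degree exactly $d$ and no real zero. Then $\pi/\alpha$ defines a system $R$ of order at most $2N_0$, with no imaginary pole and $\|G-R\|_\Omega\le2\varepsilon$. If $R$ is constant we are done.

*Step 2: stable poles.* Proposition 3.2 gives $\Delta^R_{2\varepsilon}\le\Delta^G_{2\varepsilon}+1\le\Delta^G_\varepsilon+1$. By Proposition 4.4 and the case $m=1$ of Theorem 3.4, there is a stable $G_1$ of order $\lesssim N_0+\ell$ such that $Y=R-G_1$ satisfies $\delta:=\|\Gamma_Y\|\lesssim\varepsilon$. Let $d_1$ be the order of $Y$.

*Step 3: from the Hankel norm to the uniform norm.* By Lemma 2.1a) and (17), there is a rational $e$ with $e-Y\circ s\in H^\infty$ and $|e|\le\delta$ on $\mathbb T$. Let $\beta$ be the Blaschke product of the poles of $h_Y$. The maximum principle gives $|e|\le\delta/|\beta|$ in $\mathbb D$.

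The identity $\varphi(s(z))=1/\beta(z)+1/\beta(1/z)$ defines a scalar system $\varphi$ of order $d_1$ with no imaginary pole. It satisfies $\|\varphi\|_\Omega\le2$, and $1/|\beta|\le1+|\varphi\circ s|$ on $\overline{\mathbb D}$. Let $\eta$ be the spectral factor with $|\eta|^2=1+|\varphi|^2$ on the imaginary axis. It has order at most $d_1$, and both $\eta$ and $1/\eta$ are stable.

Transfer $e$ from $\mathbb D_+$ to the right half-plane. There $(Y-e)/\eta$ is bounded and analytic, while $|e/\eta|\le\sqrt2\,\delta$ on the whole axis. Let $Y_+$ be the antistable part of $Y/\eta$, which has order at most $d_1$. The half-plane form of Lemma 2.1a) gives a stable $Y_-$ of order at most $d_1$ with $\|Y_+-Y_-\|_\infty\le\sqrt2\,\delta$. Then

$$G_2=Y-\eta(Y_+-Y_-)=\eta\,(Y/\eta-Y_++Y_-)$$

is stable, has order at most $4d_1$, and satisfies $\|Y-G_2\|_\Omega\le\sqrt{10}\,\delta$. The required model is $G_1+G_2$. ∎

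**Remark 4.7 (Computation).** For stable $G$, all matrices and convex programs above have size polynomial in $n$, $m$ and $p$. The only nonstandard operation is the evaluation of the $b_i$, for which upper estimates within a constant factor suffice. By (18), (19) and (25), the numerator of $b_i$ vanishes where $\cos y<1/(cn)$. Cut the rest of $\mathcal B_i$ into $O(\log(n+1))$ pieces on which $\cos y$ varies by a factor of at most two. On each piece one maximizes $e^{2\Delta}$, a rational function of degree $O(n)$ in two real variables, over a region bounded by circular arcs. Thus there is no joint search over pole locations. We make no claim about bit complexity or floating-point behavior.

**Remark 4.8 (Real models and band-pass ranges).** Let $G$ be real and stable. If $\Omega=-\Omega$, averaging $G_r(s)$ with $\overline{G_r(\bar s)}$ gives a real stable model of at most twice the order and no larger error.

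Now let $\Omega=\pm[\varpi_1,\varpi_2]$ with $\varpi_1>0$, and define $N=N(\varepsilon)$ on this set. Use the variable $\zeta=(\varpi_0+s)/(\varpi_0-s)$ with $\varpi_0=\sqrt{\varpi_1\varpi_2}$. The range is invariant under $\zeta\mapsto-\zeta$, and $\xi=\zeta^2$ runs over one arc, which a Cayley transform turns into a bounded interval. A stable model $H=D+C(\zeta I-A)^{-1}B$ splits as $H_0(\zeta^2)+\zeta^{-1}H_1(\zeta^2)$, where

$$H_0(\xi)=D+CA(\xi I-A^2)^{-1}B,\qquad H_1(\xi)=\xi C(\xi I-A^2)^{-1}B.$$

The stacked model $H^\sharp=[H_0;H_1]$ is stable and has no larger order. The in-band norms satisfy $\|H^\sharp\|\le\|H\|\le\sqrt2\|H^\sharp\|$.

Reduce $G^\sharp$ to $[\hat H_0;\hat H_1]$, of order $r\lesssim N$ and error $\varepsilon_1$. At a fixed point of the arc, $\hat H_1$ is within $\varepsilon+\varepsilon_1$ of the value of $(G_\star)_1$, which has rank at most $N$. Subtract from $\hat H_1$ the constant that removes the singular values up to $\varepsilon+\varepsilon_1$ at this point. All values of $\hat H_1$ then have range in one subspace of dimension at most $N+r$. So $\hat H_0(\zeta^2)+\zeta^{-1}\hat H_1(\zeta^2)$ is stable, has order at most $3r+N$, and has error $\lesssim\varepsilon+\varepsilon_1$. After averaging, (4) and its single-input improvement hold with real models on band-pass ranges.

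## V. Examples

**Example 5.1 (Singular values alone are not enough).** For $|\lambda-\jmath/2|\le1/4$, let $G_\lambda$ be an unstable first-order system with $h_{G_\lambda}=(1-|\lambda|^2)/(z-\lambda)$. Its only nonzero singular value is $1$, and

$$\Delta_\varepsilon(z)=\frac12\log\frac{\varepsilon^2+1}{\varepsilon^2+e^{-2g(z,\lambda)}}.\tag{27}$$

We have $\Delta_\varepsilon(\lambda)\ge\log(1/\varepsilon)$, and $g(\lambda,a)\le\log8$ for $a\in(-1,1)$. Hence

$$N(\varepsilon)\ge\ell(\varepsilon)\ge\frac{\log(1/\varepsilon)-1}{\log8}.\tag{28}$$

By Runge's theorem, stable systems approximate $G_\lambda$ uniformly on a fixed neighborhood of $\jmath\Omega$. By Cauchy's estimates, their Hankel operators then converge in nuclear norm. So there is a stable $G$ with $\|G-G_\lambda\|_\Omega\le\varepsilon$ and $\sum_{i\ge2}\sigma_i\le\varepsilon$.

For any fixed $K$, (28) shows that a stable model within $K\varepsilon$ of this $G$ needs $\gtrsim\log(1/\varepsilon)$ states as $\varepsilon\to0$. Therefore no stability-preserving method can guarantee the error $K\sum_{i>r}\sigma_i$, even if it may use $Kr$ states.

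**Example 5.2 (Decoupled channels can share states).** Let $G=\operatorname{diag}(G_{\lambda_1},\dots,G_{\lambda_m})$ and $\varepsilon\le1/2$. All $m$ nonzero singular values equal $1$, and the demand function is the sum of the functions (27).

*Case 1: $\lambda_i=\jmath/2$ for all $i$.* Theorem 4.5(1) gives

$$N(\varepsilon)\ge\ell(\sqrt m\,\varepsilon)\ge\frac{m\log\big(1/(\sqrt m\,\varepsilon)\big)-1}{\log8}.$$

*Case 2: $\lambda_i=\jmath/2+\frac14e^{2\pi\jmath i/m}$.* Each summand is at most $\min\{g(z,\lambda_i),\log(2/\varepsilon)\}$. For $l\ge2$, the $l$th nearest pole to $z$ is at distance $\gtrsim l/m$. Therefore

$$\Delta_\varepsilon(z)\le\log(2/\varepsilon)+\sum_{l=2}^m\log(cm/l)\lesssim m+\log(1/\varepsilon).$$

On $|z-\jmath/2|\le3/8$ we have $g(z,0)\ge\log(8/7)$. Elsewhere $g(z,\lambda_i)\lesssim g(z,0)$. So a point mass at $0$ shows that $\ell(\varepsilon)\lesssim m+\log(1/\varepsilon)$. Applying (23) at the tolerance $\varepsilon^2/(cm^{13})$, with $c$ large, gives

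$$N(\varepsilon)\lesssim m+\log(1/\varepsilon).$$

Take $\varepsilon=e^{-m}$ with $m$ large. The two cases have the same singular values, yet the first needs $\gtrsim m^2$ states and the second only $\lesssim m$. By (28), a *diagonal* stable model needs $\gtrsim m^2$ states in Case 2 as well. Thus reducing a decoupled system channel by channel can cost a factor of order $m$ in states. Approximating each channel by a stable system, as in Example 5.1, gives the same separation of orders for stable plants.

## VI. Conclusions and Future Work

For a stable system, the minimal order of a stable approximation on a frequency interval equals a singular value count plus a stability index, up to an absolute constant and a polynomial change of tolerance. A model of that order is obtained from a Hankel-norm approximation, a linear program and a randomized Bézout equation. With one input or one output, both order and error can be kept within absolute constants of the optimum. It remains open whether the polynomial factor in (24) can be removed for general multivariable systems while the order stays linear, and whether a similar characterization holds for arbitrary frequency weights.

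## References

[1] X. Du and P. Benner, "Balanced truncation of linear time-invariant systems over finite-frequency ranges," arXiv:1602.04402.

[2] X. Du and P. Benner, "Finite-frequency model order reduction of linear systems via parameterized frequency-dependent balanced truncation," arXiv:1602.04408.

[3] B. C. Moore, "Principal component analysis in linear systems: controllability, observability, and model reduction," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[4] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[5] D. F. Enns, "Model reduction with balanced realizations: an error bound and a frequency weighted generalization," *Proc. IEEE Conf. Decision and Control*, 1984.

[6] W. Gawronski and J.-N. Juang, "Model reduction in limited time and frequency intervals," *Int. J. Systems Sci.*, vol. 21, 1990.

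[7] S. Gugercin and A. C. Antoulas, "A survey of model reduction by balanced truncation and some new results," *Int. J. Control*, vol. 77, 2004.

[8] T. Iwasaki and S. Hara, "Generalized KYP lemma: unified frequency domain inequalities with design applications," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[9] L. N. Trefethen and M. H. Gutknecht, "The Carathéodory–Fejér method for real rational approximation," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[10] S. W. Ellacott, "On the Faber transform and efficient numerical rational approximation," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[11] K. C. Sou, A. Megretski and L. Daniel, "A quasi-convex optimization approach to parameterized model order reduction," *IEEE Trans. Computer-Aided Design*, vol. 27, 2008.

[12] T. Bradde, S. Grivet-Talocia, Q. Aumann and I. V. Gosea, "A modified AAA algorithm for learning stable reduced-order models from data," arXiv:2312.16978.

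[13] "Scalar $H_\infty$ rational approximation is NP-hard," arXiv:2612.46146.

[14] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[16] S. Treil, "The problem of ideals of $H^\infty$: beyond the exponent 3/2," arXiv:math/0702806.

[17] C. D. Holloway and T. T. Trent, "Wolff's theorem on ideals for matrices," *Proc. Amer. Math. Soc.*, vol. 143, pp. 611–620, 2015.

[18] C. Huneke and I. Swanson, *Integral Closure of Ideals, Rings, and Modules*. Cambridge University Press, 2006.

[19] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*. Wiley, 1978.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
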